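# On the dimension of the set of optimal polarization configurations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rolfes, Schüler and Zimmermann showed that in an optimal $N$-point configuration for unconstrained polarization in $\mathbb R^n$, any $N-1$ points determine the last one. The optimal configurations therefore form a set of topological dimension at most $n(N-1)$. We ask how far this can be improved. For the Riesz potential $r^{-s}$ with $s>0$, for $N\ge2$, and for any compact set with more than $N$ points, the dimension is at most $(s+2)(N-1)$, whatever $n$ is. This is sharp up to $5/2$ per point: if $d\le(\lceil s\rceil-\frac12)(N-1)$ and $n$ is large enough, every nonempty compact subset of $\mathbb R^d$ is homeomorphic to the set of unordered optimal configurations of a convex body. The same two quantities bound the worst-case exponent of the number of sample points needed for an upper bound of given accuracy. We also prove versions for Gaussians, which depend on the radius of the set. For general smooth potentials, $n\ge2$ and $N$ divisible by $n+1$, the bound $n(N-1)$ cannot be lowered by more than one.

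**Keywords:** maximal polarization, Riesz potentials, darkest points, semi-infinite programming

**MSC Classification:** 31C20, 52A20, 90C34

## 1 Introduction

Imagine that $N$ lamps have been arranged so that the darkest spot of a room is lit as well as it can be. How much freedom is left to move them without losing any of that light? The answer turns out to depend on how quickly the light of a single lamp decays.

To make this precise, let $A\subset\mathbb R^n$ be compact, let $N\geq 2$, and let $f$ be continuous and strictly decreasing. For a *configuration* $C=(c_1,\dots,c_N)\in\mathbb R^{nN}$ put
$$U(p,C)=\sum_{i=1}^N f(|p-c_i|),\qquad P_A(C)=\min_{p\in A}U(p,C),\qquad \mathcal P(A)=\sup_C P_A(C).$$
The number $\mathcal P(A)$ is the *maximal polarization* of $A$, and $\operatorname{Opt}(A)$ denotes the set of configurations attaining it. The minimizers of $U(\cdot,C)$ on $A$ form the set $\operatorname{Dark}_A(C)$ of *darkest points*. Our main examples are the Riesz potentials $f(r)=r^{-s}$ with $s>0$ and the Gaussians $f(r)=e^{-ar^2}$ with $a>0$. If $\mathcal P(A)$ is finite, then $\operatorname{Opt}(A)\subset\operatorname{conv}(A)^N$ by [6, Prop. 1.7].

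Background on polarization can be found in [2, Ch. 14]. The unconstrained problem was studied by Hardin, Petrache and Saff [6]. Its solution is unique for the logarithmic potential on infinite planar sets, where it consists of the zeros of the Chebyshev polynomial. It is also unique on the sphere if $N\le n$, or for Riesz potentials with $s\le n-2$ [6, Props. 1.4, 2.1, 2.2]. Continuous families of solutions can come from symmetries of $A$. They also occur in a related problem for a quadratic kernel on the sphere, which is solved by all tight frames [1].

The only general restriction on the size of $\operatorname{Opt}(A)$ that we know of is due to Rolfes, Schüler and Zimmermann [9, Thm. 2.1, Cor. 2.3]. They show that an optimal configuration lies in the convex hull of its darkest points, and deduce that it is determined by $N-1$ of its points. Thus $\operatorname{Opt}(A)$ embeds in $\mathbb R^{n(N-1)}$. They suggest that their structural results might extend further when $A$ is convex.

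The same authors bound $\mathcal P(A)$ from above by a mixed-integer program (MIP) with one constraint for each point of a finite sample $\Gamma\subset A$. Its value is at least $\mathcal P(\Gamma)$ [9, Thm. 3.5], so accuracy $\delta$ requires at least
$$S_A(\delta)=\min\{|\Gamma| : \Gamma\subset A,\ \mathcal P(\Gamma)\le\mathcal P(A)+\delta\}$$
constraints. Their samples are $\varepsilon$-nets, which for a convex body have at least of order $\varepsilon^{-n}$ points; see [10] for general convergence rates of such discretizations. They propose fitting the sample to the instance, and $S_A$ measures the best that such fitting can achieve.

In Section 2 we prove that $\operatorname{Opt}(A)$ has dimension at most $D$ whenever $A$ has more than $N$ points (Theorem 2.1). Here $D=(s+2)(N-1)$ for Riesz potentials, and $D=2aR^2N$ for Gaussians on subsets of a ball of radius $R$.

In Section 3 we construct convex bodies whose optimal configurations form any prescribed nonempty compact subset of $\mathbb R^d$ (Theorem 3.5). For large enough $n$ we reach $d\ge(\lceil s\rceil-\frac12)(N-1)$ for Riesz potentials, and $d\ge(2aR^2-\frac52)(N-1)$ for Gaussians with $aR^2>N$. For instance, every nonempty compact planar set is, up to homeomorphism, the set of optimal pairs of inverse-square lamps for some convex body in $\mathbb R^3$.

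In Section 4 we show that $S_A(\delta)=O(\delta^{-D/2})$ in the setting of Theorem 2.1, and that $S_A(\delta)\ge c\,\delta^{-d/2}$ for one of the bodies of Theorem 3.5. In Section 5 we give, for $n\ge2$, a smooth potential and a set whose optimal configurations contain a manifold of dimension $n(N-1)-1$ whenever $n+1$ divides $N$.

## 2 Darkest points and the dimension of the optimal set

In this section we bound the size of the set of almost optimal configurations. We write $X=\operatorname{conv}(A)^N$.

**Theorem 2.1.** *Let $N\ge2$ and let $A\subset\mathbb R^n$ be compact with more than $N$ points. Suppose that either*

1. *$f(r)=r^{-s}$ with $s>0$, and $D=(s+2)(N-1)$, or*
2. *$f(r)=e^{-ar^2}$, the set $A$ lies in a ball of radius $R$, and $D=2aR^2N$.*

*Then for $0<h\le1$ the set $\{C\in X: P_A(C)\ge\mathcal P(A)-h^2\}$ can be covered by $O(h^{-D})$ balls of radius $h$, with a constant depending on $A,f,N$. In particular, the upper box, Hausdorff and topological dimensions of $\operatorname{Opt}(A)$ are at most $D$.*

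In the Riesz case $\mathcal P(A)$ is finite because $A$ has more than $N$ points. Choose $r_0$ with $f(r_0)>\mathcal P(A)+1$ and change $f$ on $[0,r_0)$, keeping it strictly decreasing, so that $x\mapsto f(|x|)$ is smooth. This does not change $\min\{U,f(r_0)\}$, and darkest points have distance more than $r_0$ from all lamps. In this section and in the proof of Theorem 4.1 we may therefore assume that $U$ is smooth.

Throughout, $\nabla U$ and $\nabla^2U$ are derivatives with respect to $C$. Put $w(r)=-f'(r)/r$ and $\kappa(r)=-rw'(r)/w(r)$. Then $\kappa(r)=s+2$ for Riesz potentials and $\kappa(r)=2ar^2$ for Gaussians. If $p-c_i=r_iu_i$ with $r_i\ge 0$ and $|u_i|=1$, then for $\tau=(\tau_1,\dots,\tau_N)$ we have
$$\nabla U\cdot\tau=\sum_i w(r_i)\,r_i\,u_i\cdot\tau_i,\qquad \nabla^2U[\tau]=\sum_i w(r_i)\big(\kappa(r_i)(u_i\cdot\tau_i)^2-|\tau_i|^2\big).\tag{1}$$

**Lemma 2.2.** *In the setting of Theorem 2.1, let $\lambda$ be a probability measure on $\operatorname{Dark}_A(C)$ with $\int\nabla U(p,C)\,d\lambda=0$. Put*
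$$T=\{\tau:\nabla U(p,C)\cdot\tau=0\text{ for all }p\in\operatorname{supp}\lambda\},\qquad H=\int\nabla^2U(p,C)\,d\lambda .$$
*Then there is a linear map $\Pi:\mathbb R^{nN}\to\mathbb R^{\lfloor D\rfloor}$ such that $H$ is negative definite on $T\cap\ker\Pi$.*

*Proof.* Let $W_i=\int w(r_i)\,d\lambda$ and $\pi_i=w(r_i)/W_i$, so that $\int\pi_i\,d\lambda=1$. We use the Euclidean norm $\|\tau\|^2=\sum_iW_i|\tau_i|^2$ and the functionals $y_i(\tau)=\sqrt{W_i}\,u_i\cdot\tau_i$. These depend on $p$ and satisfy $\sum_iy_i(\tau)^2\le\|\tau\|^2$. By (1),
$$H[\tau]=B[\tau]-\|\tau\|^2,\qquad B[\tau]=\int\sum_i\kappa(r_i)\,\pi_i\,y_i(\tau)^2\,d\lambda\ \ge0 .$$
It suffices to show that $B|_T$ has trace at most $D$ with respect to $\|\cdot\|$. Then at most $\lfloor D\rfloor$ of its eigenvalues are $\ge1$, and we let $\Pi$ record the components along the corresponding eigenvectors.

For Gaussians the trace is at most $2a\sum_i\int|p-c_i|^2\pi_i\,d\lambda$. The hypothesis on $\lambda$ says that $c_i$ is the mean of the probability measure $\pi_i\lambda$. Each integral is thus the variance of a measure on a ball of radius $R$, and is at most $R^2$.

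For Riesz potentials fix $p\in\operatorname{supp}\lambda$ and put $b_i=w(r_i)r_i/\sqrt{W_i}$. For $\tau\in T$ the vector $(y_i(\tau))_i$ is orthogonal to $b$. Hence the functional $y_i|_T$ has squared norm at most $1-b_i^2/|b|^2$, and
$$\operatorname{tr}B|_T\le(s+2)\Big(N-\int\frac{\sum_i\pi_ib_i^2}{\sum_ib_i^2}\,d\lambda\Big).$$
With $\beta=(2s+2)/(s+2)$, the numbers $b_i^2$ are proportional to $\theta_i\pi_i^\beta$, where $\theta_i=W_i^{\beta-1}/\sum_jW_j^{\beta-1}$ does not depend on $p$. Since $\beta>0$, Chebyshev's sum inequality gives
$$\frac{\sum_i\pi_ib_i^2}{\sum_ib_i^2}=\frac{\sum_i\theta_i\pi_i^{\beta+1}}{\sum_i\theta_i\pi_i^\beta}\ge\sum_i\theta_i\pi_i .$$
The right side has integral $1$, so the trace is at most $(s+2)(N-1)$. ∎

The passage from the signature of a quadratic form to a dimension bound is modelled on an idea from multi-marginal optimal transport [8].

*Proof of Theorem 2.1.* For $h\ge0$ let $Y_h$ be the set of pairs $(C,\lambda)$ such that $\lambda$ is a probability measure on $\operatorname{Dark}_A(C)$ and
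$$\operatorname{dist}(C,X)\le h,\qquad P_A(C)\ge\mathcal P(A)-h^2,\qquad\Big|\int\nabla U(p,C)\,d\lambda\Big|\le2h .$$
The support condition is equivalent to $\int U(p,C)\,d\lambda=P_A(C)$. So the sets $Y_h$ are compact when measures on $A$ carry the weak topology, and they decrease to $Y_0$ as $h\to0$.

Let $\tilde C\in X$ satisfy $P_A(\tilde C)\ge\mathcal P(A)-h^2$, and let $C$ maximize $P_A(C)-|C-\tilde C|^2$ over $\mathbb R^{nN}$. Then $|C-\tilde C|^2\le P_A(C)-P_A(\tilde C)\le h^2$. Moreover $2(C-\tilde C)$ lies in the convex hull of the gradients $\nabla U(p,C)$, $p\in\operatorname{Dark}_A(C)$, since otherwise a separating vector would be a direction of ascent. Hence $(C,\lambda)\in Y_h$ for some $\lambda$. It is therefore enough to cover the configurations occurring in $Y_h$ by $O(h^{-D})$ sets of diameter $O(h)$.

Fix $(C_0,\lambda_0)\in Y_0$ and take $T,H,\Pi$ from Lemma 2.2. We claim that there are a neighbourhood $\mathcal W$ of this pair and a constant $M$ such that
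$$|C'-C|\le M\big(|\Pi(C'-C)|+h\big)\quad\text{for all }h>0\text{ and }(C,\lambda),(C',\lambda')\in Y_h\cap\mathcal W.\tag{2}$$
If not, there are pairs $(C_k,\lambda_k),(C_k',\lambda'_k)\in Y_{h_k}$ converging to $(C_0,\lambda_0)$ such that $C_k'-C_k=\rho_k\tau^k$ with
$$|\tau^k|=1,\qquad 0<\rho_k\to0,\qquad h_k/\rho_k\to0,\qquad\Pi\tau^k\to0.$$
We may assume that $\tau^k\to\tau\in\ker\Pi$. Uniformly for $p\in\operatorname{supp}\lambda_k$,
$$-h_k^2\le U(p,C_k')-U(p,C_k)=\rho_k\nabla U(p,C_k)\cdot\tau^k+\tfrac12\rho_k^2\,\nabla^2U(p,C_k)[\tau^k]+o(\rho_k^2).\tag{3}$$
Dividing by $\rho_k$ and passing to the limit shows that the negative part of $\nabla U(p,C_0)\cdot\tau$ has $\lambda_0$-integral zero. The function itself has integral zero as well, so $\tau\in T$. Next, integrate (3) against $\lambda_k$ and divide by $\rho_k^2$. The linear term contributes at most $2h_k/\rho_k$, so $H[\tau]\ge0$. This contradicts Lemma 2.2 and proves (2).

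Finitely many such neighbourhoods cover $Y_0$, and hence cover $Y_h$ for small $h$. Within each of them, sort the pairs of $Y_h$ by the cube of a grid of mesh $h$ that contains $\Pi C$. This gives $O(h^{-D})$ classes, and by (2) the configurations in each class form a set of diameter $O(h)$. ∎

## 3 Convex bodies with prescribed optimal configurations

We now turn to the converse. Throughout this section $N\ge2$, and we are in one of the following cases.

- **(R)** $f(r)=r^{-s}$ with $s>0$, $R=1$, $\kappa=s+2$, and either $n>N$ or $n\ge s+3$.
- **(G)** $f(r)=e^{-ar^2}$, $\kappa=2aR^2>2N$, and $n>N$.

We put
$$J=\lfloor N/2\rfloor,\qquad m=\min\{n-1,\lceil\kappa\rceil-2\},\qquad d=\min\{n-1,\ (\lceil\kappa\rceil-2)(N-1)-J+1\}.\tag{4}$$
Then $1\le m<\kappa-1$ and $m\le d\le m(N-1)-J+1$. We write $\mathbb R^n=\mathbb R\times E$ with $E=\mathbb R^{n-1}$, denote points by $(x,y)$, and put $e=(1,0)$.

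The construction has three steps. First we place the lamps close together on the axis $\mathbb Re$ and show that no other configuration lights their superlevel set equally well. Next we select finitely many boundary points of this set that leave $d$ degrees of freedom. Finally we replace one of these points by a curved patch, which makes a $d$-parameter family of configurations tie exactly.

### 3.1 A rigid configuration

Let $t=Nf(R)$ and $L(C)=\{p:U(p,C)\ge t\}$. Take a smooth function $\chi:\mathbb R^n\to[0,1]$ that equals $1$ near the sphere $|p|=R$ and is supported in $R/2<|p|<2R$. For $C$ near $0$ put
$$G(p,C)=\chi(p)\,\big(f^{-1}(U(p,C)/N)\big)^2+(1-\chi(p))|p|^2-R^2 .$$
This function is smooth, and it equals $|p|^2-R^2$ if $C=0$ or $\chi(p)=0$. Hence there is $c_0>0$ such that for all $C$ near $0$,
$$\operatorname{Hess}_pG\succeq \mathrm{Id},\qquad L(C)=\{p:G(p,C)\le0\},\qquad U\ge t-c_0G\ \text{ on }L(C).\tag{5}$$
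In particular, $L(C)$ is a smooth convex body close to the ball of radius $R$.

For $p=(x,y)$ with $|p|=R$ and small $z$, the classical generating functions give
$$f(|p-ze|)=f(R)\sum_{l\ge0}Q_l(x)z^l,\qquad\deg Q_l=l.\tag{6}$$
The $Q_l$ are Gegenbauer polynomials in case (R) and rescaled Hermite polynomials in case (G). They are orthogonal for the probability measure $\nu$ with density proportional to $(1-x^2)^{(s-1)/2}$ on $(-1,1)$, respectively to $e^{-ax^2}$ on $\mathbb R$. In both cases $\int x^2d\nu=R^2/\kappa$.

**Lemma 3.1.** *There are distinct nodes $x_0=R$, $x_1,\dots,x_{N-1}\in(-R,R)$ and $x_N\in[-R,R)$, with $x_N=-R$ exactly if $m=n-1$, and positive weights $\lambda_0,\dots,\lambda_N$ of sum $1$, such that*
$$\sum_{j=0}^N\lambda_jQ_l(x_j)=0\quad(1\le l\le N),\qquad\sum_{j=1}^Jb_j>m,\quad\text{where }b_j=\kappa\lambda_j\Big(1-\frac{x_j^2}{R^2}\Big).$$

*Proof.* The zeros of $Q_{J+1}$ lie in $(-R,R)$. In case (G) this holds because Gershgorin's theorem, applied to the Jacobi matrix, bounds them by $2R\sqrt{J/\kappa}<R$.

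We recall the construction of the Lobatto rule from [5]. Let $\hat Q_l$ be the monic multiple of $Q_l$. Replace the last off-diagonal entry of the Jacobi matrix of order $J+2$ by $\sqrt\beta$, where $\beta=R\hat Q_{J+1}(R)/\hat Q_J(R)>0$. The characteristic polynomial becomes $x\hat Q_{J+1}-\beta\hat Q_J$. It vanishes at $\pm R$ and, by interlacing, at $J$ points $x_1,\dots,x_J\in(-R,R)$. The spectral measure of the first basis vector gives these nodes positive weights and has the same moments as $\nu$ up to order $2J+1\ge N$. For this rule $\sum_{j=1}^Jb_j=\kappa-1>m$.

The moments of order $0,\dots,2J+1$ have an invertible Jacobian with respect to the $J+2$ weights and the $J$ interior nodes. Indeed, a polynomial of degree at most $2J+1$ with $J$ double zeros and two further zeros vanishes. We can therefore add interior nodes $x_{J+1},\dots,x_{N-1}$ with tiny positive weights and restore these moments by a small correction.

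Finally put $x_N=-R$. If $m<n-1$, move $x_N$ slightly to the right and restore the moments up to order $N$ by adjusting the $N+1$ weights. All strict inequalities persist. ∎

For small $\varepsilon>0$ let $C_0=(\varepsilon e,2\varepsilon e,\dots,N\varepsilon e)$ and $L_0=L(C_0)$, which is a body of revolution. Project the set $\{x=x_j,\ |p|=R\}$ radially onto $\partial L_0$. Its image is a parallel
$$Z_j=\{(\xi_j,y):|y|=\rho_j\},$$
where $\xi_j\to x_j$ and $\rho_j^2\to R^2-x_j^2$ as $\varepsilon\to0$. The set $Z_0$ is a single point $p_0$.

Let $r_{ji}$ be the distance from the $i$-th lamp to the points of $Z_j$, and put $w_{ji}=w(r_{ji})$ and $w_j=(w_{ji})_i\in\mathbb R^N$. By (1) there are vectors $\alpha_j\in\mathbb R^N$ such that, for $p=(\xi_j,y)\in Z_j$ and $\tau_i=(\tau_i',\tau_i'')\in\mathbb R\times E$,
$$\nabla U(p,C_0)\cdot\tau=\alpha_j\cdot\tau'+y\cdot\sum_iw_{ji}\tau_i''.\tag{7}$$

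The last part of the next lemma is an analogue of Faber's theorem that a monic polynomial is the Chebyshev polynomial of its own lemniscates [3].

**Lemma 3.2.** *For all sufficiently small $\varepsilon$ the following hold.*

1. *The vectors $\alpha_1,\dots,\alpha_N$ are linearly independent, and $\sum_{j=0}^N\lambda_j^\varepsilon\alpha_j=0$ with positive weights $\lambda_j^\varepsilon\to\lambda_j$.*
2. *Any $N$ of the vectors $w_0,\dots,w_N$ are linearly independent.*
3. *If $U(\cdot,C)\ge t$ on $L_0$, then $C$ is a reordering of $C_0$.*

*Proof.* 1. For $z\in\mathbb R^N$ near $0$ let $\sigma_l=\sum_iz_i^l$, $1\le l\le N$. Let $\sigma^0$ be the vector of these power sums for $C_0$. For $p$ near the sphere $|p|=R$ we can write
$$\sum_if(|p-z_ie|)=\Phi(p,\sigma)$$
with $\Phi$ real analytic near $\sigma=0$. To see this, extend $z\mapsto f(|p-ze|)$ holomorphically to a small disc. Then express the sum as a contour integral against $q'/q$, where $q$ is the monic polynomial of degree $N$ whose zeros have power sums $\sigma$.

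Power sums of order above $N$ are polynomials in $\sigma$ without constant or linear terms. So (6) gives $\partial_{\sigma_l}\Phi(p,0)=f(R)Q_l(x)$ for $|p|=R$. Thus the vectors $g_j=\nabla_\sigma\Phi(p,\sigma^0)$, $p\in Z_j$, converge to $f(R)(Q_l(x_j))_{l=1}^N$ as $\varepsilon\to0$.

These limits are affinely independent because the nodes are distinct. By Lemma 3.1 they span a simplex in which $0$ has the positive barycentric coordinates $\lambda_j$. For small $\varepsilon$ the same holds for the $g_j$, with coordinates $\lambda^\varepsilon_j\to\lambda_j$. Finally $\alpha_j=(\partial\sigma/\partial z)^{\top}g_j$, and this matrix is invertible because the lamps are distinct.

2. The function $w$ is a multiple of a Riesz potential or of a Gaussian. It therefore has an expansion like (6), with polynomials $\tilde Q_l$ of degree $l$. Taking divided differences in the lamp positions is an invertible column operation on the matrix $(w_{ji})$. The resulting matrix tends to $(w(R)\tilde Q_l(x_j))_{j,\ 0\le l<N}$, in which any $N$ rows are independent.

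3. Write $c_i=(z_i,y_i)$ and let $\bar C=(z_1e,\dots,z_Ne)$. We claim that every sphere $\{(x,y):|y|=\rho\}$ contains a point with $U(\cdot,C)\le U(\cdot,\bar C)$.

If $n>N$, take $y$ orthogonal to $y_1,\dots,y_{N-1}$ with $y\cdot y_N\le0$. In case (R) with $n\ge s+3$, the function $y\mapsto((x-z_i)^2+|y|^2)^{-s/2}$ is superharmonic on $E$, since $\dim E\ge s+2$. Its mean over the sphere of radius $\rho$ about $y_i$ is then a radial superharmonic function of $y_i$, and so is largest at $y_i=0$. The claim follows by averaging over $y$.

Consequently $U(\cdot,\bar C)\ge t$ on $L_0$. Evaluating at a point $(0,y)\in L_0$ with $|y|=R-N\varepsilon$ shows that $\max_i|z_i|\to0$ as $\varepsilon\to0$, uniformly in $C$. Since $0$ is interior to the limiting simplex in part 1, the power sums $\sigma$ of the $z_i$ satisfy
$$0\le\min_{j}\min_{p\in Z_j}\big(\Phi(p,\sigma)-\Phi(p,\sigma^0)\big)\le-c|\sigma-\sigma^0|+M|\sigma-\sigma^0|^2,$$
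with $c,M>0$ independent of $\varepsilon$. For small $\varepsilon$ this forces $\sigma=\sigma^0$, so $\bar C$ is a reordering of $C_0$. Now $t\le U(p_0,C)\le U(p_0,\bar C)=t$, and equality requires that all $y_i$ vanish. ∎

### 3.2 Choice of the darkest points

We will place a simplex in each parallel, using the following elementary fact.

**Lemma 3.3.** *Let $\Sigma$ be a positive definite matrix of order $r\ge1$ and trace $1$. Then there is a probability measure with mean $0$ and second moment matrix $\Sigma$ whose support consists of $r+1$ affinely independent unit vectors.*

*Proof.* The form $y^\top\Sigma y-z^2$ on $\mathbb R^r\times\mathbb R$ has trace zero. It therefore vanishes on all vectors of some orthonormal basis $(y_l,z_l)$: pick a unit null vector and continue in its orthogonal complement (cf. [4]). As $\Sigma$ is definite, $z_l\neq0$. The vectors $\Sigma^{1/2}y_l/z_l$ with weights $z_l^2$ have the required properties. ∎

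**Proposition 3.4.** *For sufficiently small $\varepsilon$ and $k=nN-d$ there are points $p_1,\dots,p_k\in\partial L_0$, positive weights $\mu_0,\dots,\mu_k$, and $d$-dimensional subspaces $T\subset E^N$ and $E'\subset E$ such that:*

1. *$\sum_{l=0}^k\mu_l\nabla U(p_l,C_0)=0$, and the gradients with $l\ge1$ form a basis of $T^\perp\subset\mathbb R^{nN}$;*
2. *$\sum_{l=0}^k\mu_l\nabla^2U(p_l,C_0)$ is positive definite on $T$;*
3. *$\tau\mapsto\sum_iw_{0i}\tau_i$ maps $T$ bijectively onto $E'$.*

*Proof.* Let $e_1,\dots,e_m\in E$ be orthonormal, with span $E_0$. Put $b=b_1+\dots+b_J>m$. Cut the interval $[0,b]$ once into consecutive pieces of lengths $b_1,\dots,b_J$, and once into $m$ equal pieces. Let $o_{jl}$ be the length of the overlap of the $j$-th piece of the first kind with the $l$-th piece of the second kind. At most $J+m-1$ of these numbers are positive.

Fix $\vartheta\in(m/b,1)$ and set
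$$\Theta_j=\frac{\vartheta}{b_j}\sum_lo_{jl}\,e_le_l^\top\quad(1\le j\le J),\qquad\Theta_j=0\quad(j=0\text{ or }j>J).$$
Then $\operatorname{tr}\Theta_j<1$, and $\sum_jb_j\Theta_j=(\vartheta b/m)\,\mathrm{Id}$ on $E_0$. Consider on $E^N$ the form
$$H^-[\tau]=\sum_{j=0}^N\sum_{i=1}^N\lambda_j^\varepsilon\, w_{ji}\Big(\kappa(r_{ji})\frac{\rho_j^2}{r_{ji}^2}\,\tau_i^\top\Theta_j\tau_i-|\tau_i|^2\Big).$$
On $E_0^N$ it converges to $w(R)(\vartheta b/m-1)|\tau|^2$ as $\varepsilon\to0$. We fix $\varepsilon$ so small that $H^-$ is positive definite on $E_0^N$ and Lemma 3.2 applies.

*The subspace $T$.* By Lemma 3.2(2), the vectors $\tau^{(j)}=\sum_iw_{ji}\tau_i$ with $1\le j\le N$ are coordinates on $E^N$. At least $mN-(J+m-1)\ge d$ pairs $(j,l)$ with $1\le j\le N$ satisfy $\Theta_je_l=0$. Select $d$ of them, including all $m$ pairs $(N,l)$.

Put $e_{Nl}=e_l$. For the other selected pairs put $e_{jl}=e_l+\gamma e'_{jl}$, where $\gamma>0$ and the $d-m$ vectors $e'_{jl}\in E$ are orthonormal and orthogonal to $E_0$. This is possible since $d\le n-1$. The $d$ vectors $e_{jl}$ are linearly independent. Let $T_j$ be the span of those with first index $j$, and set
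$$T=\{\tau\in E^N:\tau^{(j)}\in T_j\text{ for }1\le j\le N\},\qquad E'=T_1\oplus\dots\oplus T_N .$$
As $\gamma\to0$, the space $T$ converges to a $d$-dimensional subspace of $E_0^N$. We fix $\gamma$ so small that $H^-$ is positive definite on $T$.

By Lemma 3.2(2) we have $w_0=\sum_{j\ge1}\beta_jw_j$ with all $\beta_j\ne0$. Hence $\sum_iw_{0i}\tau_i=\sum_j\beta_j\tau^{(j)}$, which proves part 3.

*The points.* For $j\geq1$ let $E_j$ be the orthogonal complement of $T_j$ in $E$. It contains the range of $\Theta_j$. It is zero exactly if $j=N$ and $m=n-1$, that is, exactly if $\rho_j=0$. In that case we take the single point of $Z_j$, with weight $\lambda^\varepsilon_j$.

Otherwise choose a positive definite $\Sigma_j\succeq\Theta_j$ of trace $1$ on $E_j$ and apply Lemma 3.3. For each resulting unit vector $\omega$ we take the point $(\xi_j,\rho_j\omega)$, with its weight multiplied by $\lambda_j^\varepsilon$. In total this gives $\sum_j(\dim E_j+1)=nN-d$ points. We put $\mu_0=\lambda_0^\varepsilon$.

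By (7), Lemma 3.2(1) and the vanishing means, the weighted gradients sum to zero. By (7) each gradient is orthogonal to $T$. Consider a linear dependence among the gradients with $l\ge1$. Since $\alpha_1,\dots,\alpha_N$ are independent, its coefficients sum to zero on each $Z_j$. Since $w_1,\dots,w_N$ are independent, they form an affine dependence among the points chosen in $Z_j$. So they all vanish, which proves part 1.

Finally, by (1) the form in part 2 is obtained on $E^N$ from $H^-$ by replacing $\Theta_j$ with $\Sigma_j$ whenever $\rho_j>0$. It is therefore at least $H^-$, and so is positive definite on $T$. ∎

### 3.3 Construction of the body

We can now prescribe the set of optimal configurations.

**Theorem 3.5.** *Let $N\ge2$, assume (R) or (G), and let $d$ be given by (4). For every nonempty compact set $K\subset\mathbb R^d$ there are a convex body $A\subset\mathbb R^n$ and a smooth embedding $\iota$ of a ball containing $K$ into $\mathbb R^{nN}$ such that $\operatorname{Opt}(A)$ is the disjoint union of the $N!$ reorderings of $\iota(K)$. In case (G) the body can be chosen inside a ball of radius $R$.*

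*Proof.* By Proposition 3.4(1) there are smooth local coordinates $C(v,\zeta)$, with $v\in\mathbb R^d$ and $\zeta\in\mathbb R^k$, such that $C(0,0)=C_0$ and
$$U(p_l,C(v,\zeta))=t+\zeta_l\qquad(1\le l\le k).\tag{8}$$
The derivative $\partial_vC(0,0)$ has range $T$. For $y\in E'$ put $u(x,y,v,\zeta)=U((x,y),C(v,\zeta))$. We compute its derivatives at $(\xi_0,0,0,0)$, where clearly $u_x<0$ and $u_y=0$.

By Proposition 3.4(1) and (2), the function $\sum_{l\ge0}\mu_lU(p_l,C(v,\zeta))$ has a critical point at the origin, with positive definite Hessian in $v$. Together with (8) this gives
$$u_v=0,\qquad u_{vv}\succ0,\qquad u_{\zeta_l}=-\mu_l/\mu_0.$$
By (1), for $\tau\in T$ the $y$-gradient of $\nabla U((\xi_0,y),C_0)\cdot\tau$ at $y=0$ is $\sum_iw_{0i}\tau_i$. So $u_{yv}$ is invertible by Proposition 3.4(3).

For $(x,y)$ near $p_0$ with $y\in E'$, membership in $L(C(v,\zeta))$ is thus described by an inequality $x\le\psi(y,v,\zeta)$ with $\psi$ smooth. Implicit differentiation shows that at the origin
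$$\psi_v=0,\qquad\psi_{vv}\succ0,\qquad\psi_{yv}\text{ is invertible},\qquad\psi_{\zeta_l}<0 .$$
The equation $\psi_v(y,v,0)=0$ therefore defines a local diffeomorphism $v\mapsto y(v)\in E'$. We choose a small closed ball $V$ about $0$ and small $c,\zeta_0>0$ such that $\psi_{\zeta_l}(y(v),v,\zeta)<0$ for $v\in V$ and $|\zeta|\le\zeta_0$, and
$$\psi(y(v'),v,0)\ge\psi(y(v'),v',0)+2c|v-v'|^2\qquad(v,v'\in V).\tag{9}$$
Let $\mathcal N=\{C(v,\zeta):v\in\operatorname{int}V,\ |\zeta|<\zeta_0\}$. As the lamps of $C_0$ are distinct, we may assume that the reorderings of $\mathcal N$ are disjoint.

Consider the configurations with all lamps in the closed ball of radius $2R$ that lie in no reordering of $\mathcal N$. They form a compact set. By Lemma 3.2(3), each of them has $U(p,C)<t$ for some $p\in\operatorname{int}L_0$. By compactness, a finite set $F\subset\operatorname{int}L_0$ contains such a point for each of them. We enlarge $F$ so that it affinely spans $\mathbb R^n$.

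Choose a closed ball $V'\subset\operatorname{int}V$ about $0$ such that $F\subset\operatorname{int}L(C(v,0))$ for all $v\in V'$. None of these choices involves $K$, so after scaling we may assume that $K\subset V'$. Define
$$q(v)=\big(\psi(y(v),v,0)+c\operatorname{dist}(v,K)^2,\ y(v)\big),\qquad A=\operatorname{conv}\big(F\cup\{p_1,\dots,p_k\}\cup q(V)\big).$$

Let $v\in K$. By (9), each point $q(v')$ lies at least $c|v-v'|^2$ below the boundary of $L(C(v,0))$ in the $x$-direction. So $L(C(v,0))$ contains $q(V)$. It also contains $F$ and $p_1,\dots,p_k$, and being convex it contains $A$. In view of (8), $P_A(C(v,0))=t$.

Conversely, let $C$ be optimal. Then $C\in A^N$ and $P_A(C)\ge t$. Since $F\subset A$, we have $C=C(v,\zeta)\in\mathcal N$ after reordering. By (8) all $\zeta_l$ are nonnegative. Since $q(v)\in A\subset L(C)$,
$$\psi(y(v),v,0)+c\operatorname{dist}(v,K)^2\le\psi(y(v),v,\zeta).$$
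As $\psi$ decreases strictly in each $\zeta_l$, this forces $\zeta=0$ and $v\in K$. Hence $\mathcal P(A)=t$, and the claim holds with $\iota(v)=C(v,0)$.

The body lies in a ball of radius $R+O(\varepsilon)$. In case (G) we run the construction with a slightly smaller radius, which changes neither $\lceil\kappa\rceil$ nor the inequality $\kappa>2N$. ∎

For large $n$ we have $d\ge(\lceil\kappa\rceil-\frac52)(N-1)$. In particular, for Riesz potentials the largest dimension of $\operatorname{Opt}(A)$, over convex bodies in all dimensions, lies between $(\lceil s\rceil-\frac12)(N-1)$ and $(s+2)(N-1)$.

## 4 Sample sizes for upper bounds

The two preceding sections give upper and lower bounds on $S_A(\delta)$. We begin with the upper bound, whose exponent does not involve $n$. Counting the cells of a subdivision through the size of the almost optimal set is a familiar device in global optimization, see [7].

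**Theorem 4.1.** *Under the assumptions of Theorem 2.1, $S_A(\delta)=O(\delta^{-D/2})$ for $0<\delta\le1$, with a constant depending on $A,f,N$.*

*Proof.* Take a cube containing $X$. A *cell of size $h$* is a nonempty intersection $\Delta$ of $X$ with a closed dyadic subcube of side $h$. There is a constant $M>0$ such that on every such cell each $U(p,\cdot)$, $p\in A$, differs from an affine function $\ell_p$ by at most $Mh^2/3$.

The compact convex sets
$$\{C\in\Delta:\ell_p(C)\ge\max\nolimits_\Delta P_A+\tfrac23Mh^2\},\qquad p\in A,$$
have empty intersection, since a configuration does not lie in the set belonging to one of its darkest points. By Helly's theorem, at most $nN+1$ of them already have empty intersection. The corresponding points form a set $\Gamma_\Delta\subset A$ with
$$P_{\Gamma_\Delta}\le\max\nolimits_\Delta P_A+Mh^2\quad\text{on }\Delta .$$

Starting from $X$, subdivide a cell whenever $\max_\Delta P_A>\mathcal P(A)-Mh^2$ and $Mh^2>\delta$. Let $\Gamma$ be the union of the sets $\Gamma_\Delta$ over the final cells. Then $P_\Gamma\le\mathcal P(A)+\delta$ on $X$. Projecting the lamps onto $\operatorname{conv}(A)$ does not decrease $P_\Gamma$, so $\mathcal P(\Gamma)\le\mathcal P(A)+\delta$.

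By Theorem 2.1 only $O(h^{-D})$ cells of size $h$ are subdivided. Summing over the dyadic sizes $h>\sqrt{\delta/M}$ gives $|\Gamma|=O(\delta^{-D/2})$. ∎

The lower bound holds for every sample, even one chosen with full knowledge of the optimal configurations and their darkest points.

**Theorem 4.2.** *Under the assumptions of Theorem 3.5, there are a convex body $A\subset\mathbb R^n$, lying in a ball of radius $R$ in case (G), and a constant $c_1>0$ such that $S_A(\delta)\ge c_1\delta^{-d/2}$ for all small $\delta>0$.*

*Proof.* Take the body from the proof of Theorem 3.5 with $K=V'$, and let $\mathbf 1=(1,\dots,1)\in\mathbb R^k$. By (8) and compactness, there is a bounded open set $\Omega$ containing $p_1,\dots,p_k$ such that
$$\partial_zU(p,C(v,z\mathbf 1))\ge\tfrac12\qquad\text{for }p\in\Omega,\ v\in K\text{ and small }z\ge0.$$
Let $\varphi:\mathbb R^n\to[0,1]$ be smooth, equal to $0$ at $p_1,\dots,p_k$ and equal to $1$ outside $\Omega$.

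We claim that for some $c'>0$,
$$G(p,C(v,0))+c'\varphi(p)|p-q(v)|^2\le0\qquad(p\in A,\ v\in K).\tag{10}$$
For small $c'$ the left side is convex in $p$ by (5), so it suffices to check the points generating $A$. At $p_1,\dots,p_k$ it vanishes. On $F$ the first term is uniformly negative. At $q(v')$ the first term is at most a negative constant times $|v-v'|^2$, by (9) and because $G_x>0$ near $p_0$. As $q$ is Lipschitz, (10) follows.

Let $M$ be a large constant. Suppose that a finite set $\Gamma\subset A$ has no point within distance $M\sqrt\delta$ of $q(v)$ for some $v\in K$, and put $C'=C(v,3\delta\mathbf 1)$. For $p\in\Gamma\cap\Omega$ we have $U(p,C')\ge t+\frac32\delta$. For $p\in\Gamma\setminus\Omega$, inequality (10) gives
$$G(p,C')\le-c'M^2\delta+O(\delta),$$
with an implied constant independent of $M$. If $M$ is large, then $U(p,C')\ge t+\frac32\delta$ by (5). Hence $\mathcal P(\Gamma)>\mathcal P(A)+\delta$.

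So if $\mathcal P(\Gamma)\le\mathcal P(A)+\delta$, the balls of radius $M\sqrt\delta$ about the points of $\Gamma$ cover $q(K)$. The projection of $q(K)$ to $E'$ is $y(K)$, which has positive $d$-dimensional volume. Therefore $|\Gamma|\ge c_1\delta^{-d/2}$. ∎

In particular, no finite sample of this body gives the exact value $\mathcal P(A)$.

## 5 An example for general potentials

The bound $n(N-1)$ from [9] holds for all continuous strictly decreasing potentials. In that generality it is nearly sharp, even in the plane.

**Theorem 5.1.** *Let $n\ge2$ and let $A$ consist of $p_0=0$ and the vertices $p_1,\dots,p_{n+1}$ of a regular simplex inscribed in the unit sphere. There is a smooth, positive, strictly decreasing $f$ such that, for every multiple $N$ of $n+1$, the set $\operatorname{Opt}(A)$ contains a smooth manifold of dimension $n(N-1)-1$.*

*Proof.* The point $c=\frac23p_1$ has distance $r_0=\frac23$ from $p_0$, distance $r_1=\frac13$ from $p_1$, and a common distance $r_2>1$ from the other vertices. Write $c=\sum_{j\ge0}\alpha_jp_j$ as a convex combination with positive coefficients. Then $\alpha_1>\alpha_2=\dots=\alpha_{n+1}$.

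Put $\beta_0=-\frac n4$ and $\beta_j=\frac n{4(n+1)}$ for $j\ge1$, so that $\sum\beta_j=0$, $\sum\beta_jp_j=0$ and $\sum\beta_jp_jp_j^\top=\frac14\mathrm{Id}$. The functions
$$\ell_j(x)=|x-p_j|^2-|c-p_j|^2=|x-c|^2-2(x-c)\cdot(p_j-c)$$
then satisfy
$$\sum_j\alpha_j\ell_j(x)=|x-c|^2=\sum_j\beta_j\ell_j(x)^2.\tag{11}$$

Let $\lambda_0=\frac1{n+1}$, let $\lambda_j=1$ for $j\ge1$, and put $\Lambda=\sum_j\lambda_j>n+1$. With $(h_0,h_1,h_2)=(1,n+1,0)$ and a small $\gamma>0$ define
$$f_j(r)=h_j+\frac\gamma{\lambda_j}\big(\beta_j(r^2-r_j^2)^2-\alpha_j(r^2-r_j^2)\big),\qquad j=0,1,2.$$
There are disjoint closed intervals $I_j$ about $r_j$, independent of $\gamma$, on which $f_j'<0$. Fix $\eta\in(0,\frac1{10})$ so small that $[r_j-\eta,r_j+\eta]\subset I_j$ and that the distances from points of the lens
$$Z=\{x:|x|\le r_0+\eta,\ |x-p_1|\le r_1+\eta\}$$
to $p_2,\dots,p_{n+1}$ lie in $I_2$.

We choose a smooth strictly decreasing $f$ as follows. It equals $f_2$ on $I_2$. For $j=0,1$ it equals $f_j$ on $[r_j-\eta,r_j+\eta/2]$, and on $[r_j+\eta/2,r_j+\eta]$ it drops steeply while remaining at most $f_j$. This can be done so that $f\le n+1+O(\gamma)$ everywhere, $f\le1+O(\gamma)$ beyond $r_1+\eta$, and $|f|=O(\gamma)$ beyond $r_0+\eta$. Adding a constant at the end makes $f$ positive without changing $\operatorname{Opt}(A)$.

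We claim that $\Psi(x)=\sum_j\lambda_jf(|x-p_j|)$ is at most $\Lambda$ everywhere if $\gamma$ is small. By symmetry there are three cases.

- If $x\in Z$, its distances to $p_0$ and $p_1$ are within $\eta$ of $r_0$ and $r_1$. So (11) gives $\Psi(x)\le\Lambda$, with equality near $c$.
- If $|x-p_1|\le r_1+\eta$ but $x\notin Z$, all other points of $A$ are farther than $r_0+\eta$ from $x$. So $\Psi(x)\le n+1+O(\gamma)$.
- If all vertices are farther than $r_1+\eta$ from $x$, we use that one of them has distance at least $1$. This gives $\Psi(x)\le1+n+O(\gamma)$.

It follows that every configuration satisfies
$$P_A(C)\le\frac1\Lambda\sum_j\lambda_jU(p_j,C)=\frac1\Lambda\sum_i\Psi(c_i)\le N .$$
Let $C_0$ have $N/(n+1)$ lamps at each of the points $\frac23p_j$, $j\geq1$. Then $U(\cdot,C_0)=N$ on $A$, and $\sum_j\lambda_jU(p_j,C)=N\Lambda$ for all $C$ near $C_0$. Hence every nearby solution of the $n+1$ equations $U(p_j,C)=N$, $j\ge1$, also has $U(p_0,C)=N$ and is optimal.

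It remains to show that these equations have independent gradients. Suppose that $\sum_{j\ge1}\mu_j\nabla U(p_j,C_0)=0$ with $\mu\ne0$. The component of a lamp at $c$ gives $\sum_{j\ge1}\mu_j\alpha_j(p_j-c)=0$. So the numbers $\mu_j\alpha_j$ are proportional to the barycentric coordinates $\alpha_j+\frac{\alpha_0}{n+1}$ of $c$ in the simplex. As $\alpha_1>\alpha_2$, this implies $|\mu_1|<|\mu_2|$. A lamp at $\frac23p_2$ gives the opposite inequality, a contradiction. The solutions near $C_0$ thus form a manifold of dimension $nN-(n+1)$. ∎

## 6 Outlook

For Riesz potentials, Theorems 2.1 and 3.5 leave a gap of at most $\frac52(N-1)$ when $n$ is large. Already for two lamps we do not know whether the largest possible dimension is $\lceil s\rceil$. For general potentials and $n\geq2$, we do not know whether the value $n(N-1)$ itself can occur.

The construction of Section 3 uses a single moving darkest point, which limits it to $d\le n-1$. It would be interesting to know whether, for a Riesz or Gaussian potential in a fixed dimension, the dimension of $\operatorname{Opt}(A)$ can grow without bound in $N$, as it does in Theorem 5.1.

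Finally, Theorem 4.1 is an existence statement, and its constant comes from a compactness argument. An efficient way of finding samples of this size could make the MIP upper bounds of [9] useful for few lamps in high dimension.
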